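# Cyclic versus steady-state energy conversion – A combined-cycle law for port-Hamiltonian systems with constant structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much efficiency a two-port port-Hamiltonian system gains by operating cyclically rather than at steady state. We consider constant structure matrices and a scalar injection port whose output lies in a positive interval $[y_c,y_h]$. For every Hamiltonian, the generalized thermal efficiency of a cycle satisfies $1-\eta_+\ge(1-\eta_{\rm dc})\,y_c/y_h$, where $\eta_{\rm dc}$ is the best steady-state efficiency that the matrices permit. Under convexity and regularity conditions, and if the Hessian of the Hamiltonian couples two scalar ports, we compute the limit of the optimal cyclic efficiency as the input bound $M$ grows. This limit does not depend on the Hamiltonian. For positive definite dissipation, $0<\eta_{\rm dc}<1$ and moderate power demand, it equals the bound above, and the remaining gap is asymptotic to an explicit multiple of $M^{-2/3}$. In this case we also determine how the efficiency depends on periods of order $M^{-1/3}$.

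## 1. Introduction

A port-Hamiltonian (pH) system can move energy between two ports in two ways. A DC motor uses its interconnection and works at steady state. A heat engine uses its storage and has to run through a cycle. Van der Schaft and Jeltsema (2021, 2022) identified block-diagonal structures in which only the second way is available, and constructed Carnot cycles for them.

Pan, Worthmann, Schaller and Faulwasser (2026) cast energy conversion as an optimal control problem (OCP) and relate long horizons to optimal cycles. They observe that the optimal cyclic efficiency is at least the steady-state one. They also prove a Carnot bound for block-diagonal systems whose Hamiltonian depends on the injection-side state through one scalar coordinate, and they attain it in the lossless case. Carnot bounds in other settings are studied by Delvenne and Sandberg (2014), Feinberg and Lavine (2026), and Gabetti et al. (2026).

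Whether periodic operation improves on a steady state is a classical question of optimal control (Bittanti et al., 1973), and periodic heating is known to improve thermoelectric generators (Yan and Malen, 2013). These works do not say how large the improvement can be for a dissipative pH system that has both ways of converting energy. To our knowledge, this has not been asked.

We answer the question for constant structure matrices and a scalar injection port with output in $[y_c,y_h]\subset(0,\infty)$. The contributions are as follows.

i) For any Hamiltonian, the efficiency at a given power is bounded by the value of a static program, which is at most
$$\eta_{\rm cc}\doteq1-(1-\eta_{\rm dc})\frac{y_c}{y_h}.$$
For block-diagonal matrices, this is a Carnot bound that needs no scalar storage coordinate.

ii) If the Hessian is positive definite and couples two scalar ports, then, under regularity conditions, the static program gives the exact limit of the OCP for large input bounds. For linear systems with positive definite dissipation and independent ports, this coupling is also necessary for approaching $\eta_{\rm cc}$.

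iii) In the setting of ii), with positive definite dissipation, $0<\eta_{\rm dc}<1$ and moderate power, we find the next term of the expansion with its sharp constant, together with its dependence on the period.

The expression $\eta_{\rm cc}$ is the familiar efficiency of a combined cycle, in which a second converter runs on the exhaust of a first (Horlock, 1992). What is new is its optimality for a system that has no such decomposition. Splitting power into a mean and a fluctuating part is standard in converter theory (Wolaver, 1972). The exponent $2/3$ comes from the same competition between interface and bulk costs as in Müller (1993), and our estimate of the interface cost follows the idea of Modica and Mortola (1977).

Section 2 states the problem, and Section 3 proves the bound. Section 4 treats attainment, and Section 5 the sharp asymptotics. Examples and conclusions follow in Sections 6 and 7.

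## 2. Problem statement

We consider
$$\dot x=(J-R)e+B_1u_1+B_2u_2,\qquad e=H_x(x),\qquad y_i=B_i^\top e, \tag{1}$$
with constant matrices $J=-J^\top$, $R=R^\top\succeq0$ and $B=[B_1\ B_2]$. Energy is injected at Port 1, which is scalar, and extracted at Port 2. The Hamiltonian $H$ is $C^1$ on an open set $\Omega\subset\mathbb R^n$. The constraints are $x\in\mathbb X\subset\Omega$ and $\|u\|_\infty\le M$. The set $\mathbb X$ need not be compact. The following assumption holds throughout.

**Assumption 1 (Output window).** There are constants $0<y_c<y_h$ with $y_c\le y_1(x)\le y_h$ on $\mathbb X$. We put $\theta\doteq y_c/y_h$.

A *cycle* is a trajectory on $[0,T]$ that satisfies the constraints and $x(T)=x(0)$. We write $\langle\cdot\rangle$ for its time average, $[a]_+=\max\{a,0\}$, and $|e|_R^2=e^\top Re$. The injected power, the extracted power and the generalized thermal efficiency are
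$$P\doteq\langle[u_1y_1]_+\rangle,\qquad W\doteq-\langle u_2^\top y_2\rangle,\qquad\eta_+\doteq W/P .$$
The energy balance over a cycle reads
$$P-W=\big\langle y_1[-u_1]_++|e|_R^2\big\rangle. \tag{2}$$

Fix a power demand $p>0$, and call a cycle *feasible* if $W\ge p$. The cyclic OCP of Pan et al. (2026) has the values
$$\eta_{\rm p}(T,M)\doteq\sup\{\eta_+:\text{feasible cycles of period }T\},\qquad\eta_{\rm p}^\star(M)\doteq\sup_{T>0}\eta_{\rm p}(T,M).$$

The efforts and inputs of all steady states lie in the linear space
$$\mathcal S\doteq\{(\bar e,\bar u):(J-R)\bar e+B\bar u=0\}.$$
On $\mathcal S$ we write $\bar y_i=B_i^\top\bar e$, so that $\bar u_1\bar y_1+\bar u_2^\top\bar y_2=|\bar e|_R^2$. Let $\kappa$ be the largest number in $[0,1]$ such that
$$|\bar e|_R^2\ge\kappa\,\bar u_1\bar y_1\quad\text{on }\mathcal S. \tag{3}$$
Then $\eta_{\rm dc}\doteq1-\kappa$ is the supremum of the steady-state efficiencies on $\mathcal S$, or zero if none is positive. It depends only on $J,R,B$, and $\eta_{\rm cc}=1-\kappa\theta$.

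We call $(\bar e,\bar u)\in\mathcal S$ a *best pair* if $\bar y_1=y_c$, $\bar u_1>0$, and equality holds in (3).

## 3. The combined-cycle efficiency bound

Consider the static program
$$\begin{aligned}\hat\eta(p)\doteq\sup_{\bar e,\bar u,q}\ &\frac{\hat W}{y_hq}\\ \text{s.t. }\ &(\bar e,\bar u)\in\mathcal S,\quad y_c\le\bar y_1\le y_h,\quad q>0,\quad q\ge\bar u_1,\\ &\hat W\doteq(y_h-y_c)q+y_c\bar u_1-|\bar e|_R^2\ge p .\end{aligned} \tag{4}$$
It involves neither $H$ nor $M$.

**Theorem 1 (Combined-cycle bound).** Every feasible cycle of (1) satisfies
$$\eta_+\le\hat\eta(p)\le\eta_{\rm cc}.$$
Moreover, with $D\doteq\langle|e-\langle e\rangle|_R^2\rangle$,
$$W\le\eta_{\rm cc}P-D. \tag{5}$$

*Proof.* At a feasible point of (4), put
$$\ell\doteq y_hq-\hat W=y_c(q-\bar u_1)+|\bar e|_R^2\ge0.$$
We have $|\bar e|_R^2\ge\kappa y_c\bar u_1$, by (3) if $\bar u_1>0$ and trivially otherwise. Since $q\ge\bar u_1$ and $\kappa\le1$, this gives $\ell\ge\kappa y_cq$. Hence $\hat\eta(p)\le1-\kappa\theta$.

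Given a feasible cycle, set $\bar e=\langle e\rangle$, $\bar u=\langle u\rangle$ and $q=\langle[u_1]_+\rangle$. Averaging (1) shows that $(\bar e,\bar u)\in\mathcal S$. Assumption 1 and (2) give $\bar y_1\in[y_c,y_h]$ and
$$0<P\le y_hq,\qquad P-W\ge\ell+D.$$
Thus $\hat W\ge P-\ell\ge W\ge p$, and the point is feasible for (4). Its objective value $1-\ell/(y_hq)$ is at least $\eta_+$. Finally, $\ell\ge\kappa y_cq\ge\kappa\theta P$ yields (5). $\square$

The equality $\hat\eta(p)=\eta_{\rm cc}$ holds in two useful cases. If a best pair exists and $p\le\eta_{\rm cc}y_h\bar u_1$, take $q=\bar u_1$. If $\kappa=1$ and (4) is feasible, let $q\to\infty$.

**Corollary 1 (Carnot bound for arbitrary storage).** Let $J$, $R$ and $B$ be block diagonal with respect to a splitting $x=(x_1,x_2)$ and the two ports. Then $\eta_+\le1-y_c/y_h$ on every feasible cycle, for any $H$ and any dimension of $x_1$.

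*Proof.* On $\mathcal S$, the second block gives $\bar u_2^\top\bar y_2=\bar e_2^\top R_2\bar e_2\ge0$. Hence $\kappa=1$. $\square$

**Remark 1 (Finite horizons).** Let $\mathbb X$ be compact and $M$ fixed. For a trajectory that need not be cyclic, $(\langle e\rangle,\langle u\rangle)$ is bounded and lies within $O(1/T)$ of $\mathcal S$. The balance (2) also holds up to $O(1/T)$. The same proof gives $\eta_+\le\eta_{\rm cc}+O(1/T)$ whenever $W\ge p$, with no reachability assumption.

**Remark 2 (Role of the hypotheses).** The Carnot bound of Pan et al. (2026) restricts $H$ but allows state-dependent matrices and vector ports. Neither result contains the other, and for arbitrary $H$ both of our restrictions are needed. To see this, take $J=R=0$, $H=x_1\cos x_3+x_2\sin x_3$ and $\dot x_3=u_2$. Both of the following systems are block diagonal.

- If $(\dot x_1,\dot x_2)=(\cos x_3,\sin x_3)u_1$, then $y_1\equiv1$. Applying $u=(1,1)$ and then $u=(0,-1)$, each for time $2\pi$, gives a cycle with $\eta_+=1$.
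- If $(\dot x_1,\dot x_2)=u_1\in\mathbb R^2$, move along $(1,-1)$ at $x_3=\pi/4-\varepsilon$ and return at $x_3=\pi/4+\varepsilon$. Again $\eta_+=1$, although both components of $y_1$ stay in arbitrarily narrow positive windows.

## 4. Attainment by pulsed operation

To attain (4), the system must receive its energy at $y_1=y_h$ while staying near a steady state almost all the time. This is possible if Port 2 can change $y_1$ quickly.

### 4.1 Burst cycles

**Assumption 2 (Direct coupling).** Port 2 is scalar, $\Omega$ is convex, and $H\in C^2(\Omega)$ satisfies
$$H_{xx}(x)\succ0,\qquad\beta(x)\doteq B_1^\top H_{xx}(x)B_2>0\qquad\text{on }\Omega.$$
Moreover, $\operatorname{rank}[J-R\ \ B]=n$.

The case $\beta<0$ reduces to this one by reversing the signs of $B_2$ and $u_2$. The rank condition is automatic if $R\succ0$.

We call $\bar x\in\mathbb X$ *regular* if two conditions hold:

- There is a segment $\{\bar x+zB_2:z_c\le z\le z_h\}\subset\Omega$, with $z_c\le0\le z_h$, along which $y_1$ runs from $y_c$ to $y_h$.
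- Every point near this segment with $y_1\in[y_c,y_h]$ belongs to $\mathbb X$.

Thus the output window is the only state constraint that is active along the segment.

Let $\bar x$ be regular and $(\bar e,\bar u)\in\mathcal S$ with $\bar e=H_x(\bar x)$. Put $Q\doteq H_{xx}(\bar x)$ and $N\doteq\ker B_1^\top Q$. Let $\Pi$ be the projection onto $N$ along $B_2$, and set
$$w\doteq\Pi(x-\bar x),\qquad v\doteq\Pi B_1 .$$
Since $\Omega$ is convex and $\beta>0$, the map $x\mapsto(w,y_1)$ is a $C^1$ diffeomorphism of $\Omega$ onto its image. For small $\delta_0$, its inverse $X$ maps the cylinder $\mathcal Z\doteq\{|w|\le\delta_0\}\times[y_c,y_h]$ onto $\mathbb X\cap\{|w|\le\delta_0\}$. Along trajectories,
$$\dot w=\Pi(J-R)(e-\bar e)+v(u_1-\bar u_1). \tag{6}$$
On the compact cylinder $\mathcal Z$ we also have
$$\dot y_1=\beta(x)u_2+O(1+|u_1|),\qquad e-\bar e=Qw+o(|w|)+O(|y_1-\bar y_1|). \tag{7}$$

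**Lemma 1 (Burst cycles).** Let Assumption 2 hold, and let $\bar x,\bar e,\bar u$ be as above. Fix $q>0$ with $q\ge\bar u_1$, and fix $c_0>0$. For all large $M$ there is a cycle of period $\tau=c_0M^{-1/3}$ such that $P\to y_hq$ and $W\to\hat W$ as $M\to\infty$.

*Proof.* We prescribe $y_1(t)$ and $u_1(t)$, find a periodic solution of (6), and then recover $u_2$.

*The prescribed signals.* Fix $\varepsilon\in(0,1)$, put $d=\sqrt\tau/M$, and let $\nu$ be a small parameter. We prescribe $y_1(t)=y_1(\bar x+z(t)B_2)$. Outside a *burst* that starts at $t=\tau/2$, let $z=0$ and $u_1=0$. The burst has five phases:

a) $z$ moves from $0$ to $z_h$;

b) $z=z_h$ for time $d$, with $u_1=(q+\nu)\tau/d$;

c) $z$ moves from $z_h$ to $z_c$;

d) $z=z_c$ for time $d$, with $u_1=-(q-\bar u_1)\tau/d$;

e) $z$ moves from $z_c$ to $0$.

In a), c) and e), we take $|\dot z|=(1-\varepsilon)M$ and $u_1=0$. The burst lasts $O(1/M)=O(\tau^3)$, and $\langle u_1\rangle=\bar u_1+\nu$.

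*Closing the cycle.* Solve (6) with $e=H_x(X(w,y_1(t)))$ and $w(0)=w_0$, where $\xi\doteq(w_0,\nu)$ satisfies $|\xi|\le\tau$. All estimates below are uniform in $\xi$. Since $\int_0^\tau|u_1|\,dt=O(\tau)$, we have $w=O(\tau)$, so the solution stays in $\mathcal Z$. Outside the burst, (7) gives $e-\bar e=O(\tau)$, and hence
$$w(t)=w_0+v\zeta(t)+O(\tau^2),\qquad\zeta(t)\doteq\begin{cases}-\bar u_1t,&t<\tau/2,\\ \bar u_1(\tau-t),&t>\tau/2.\end{cases} \tag{8}$$
The sawtooth $\zeta$ has mean zero. Inserting (7) and (8) into (6) therefore yields
$$\Psi(\xi)\doteq\frac{w(\tau)-w_0}{\tau}=\Lambda\xi+o(\tau),\qquad\Lambda\xi\doteq\Pi(J-R)Qw_0+v\nu .$$

The map $\Lambda:N\times\mathbb R\to N$ is onto. Indeed, take a functional on $N$ that annihilates its range, and write its composition with $\Pi$ as $a^\top$. Then $a^\top B=0$, and $a^\top(J-R)$ vanishes on $QN=\ker B_1^\top$. So $a^\top(J-R)=cB_1^\top$ for some $c$. Applying this to $\bar e$ gives $c\bar y_1=-a^\top B\bar u=0$. Thus $c=0$, and the rank condition gives $a=0$.

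Let $\Lambda^\dagger$ be a linear right inverse of $\Lambda$. The continuous map $\xi\mapsto\Lambda^\dagger(\Lambda\xi-\Psi(\xi))$ sends the ball of radius $\tau$ into the concentric ball of radius $o(\tau)$. By Brouwer's theorem it has a fixed point, and there
$$\Psi(\xi)=0,\qquad\xi=o(\tau). \tag{9}$$

*The input bound.* The closed curve $x=X(w,y_1)$ lies in $\mathbb X$. By (6), the vector $\dot x-(J-R)e-B_1u_1$ lies in $\ker\Pi$, so it equals $B_2u_2$ for a unique $u_2$. We have $u_1=O(M\sqrt\tau)=o(M)$. Moreover, $x=\bar x+zB_2+O(\tau)$ and $\dot y_1=\beta(\bar x+zB_2)\dot z$. Thus (7) gives $|u_2|\le(1-\varepsilon+o(1))M$.

Finally, $P=y_h(q+\nu)\to y_hq$, and (2) gives $P-W\to y_c(q-\bar u_1)+|\bar e|_R^2$. $\square$

### 4.2 The limiting optimal efficiency

**Theorem 2 (Exact limit).** Let Assumption 2 hold. Suppose that (4) has a maximizing sequence whose efforts are of the form $\bar e=H_x(\bar x)$ with $\bar x$ regular. Then
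$$\lim_{M\to\infty}\eta_{\rm p}^\star(M)=\hat\eta(p).$$

*Proof.* Take a point of the sequence and increase $q$ by an arbitrarily small amount, so that $\hat W>p$. The cycles of Lemma 1 are then feasible for large $M$, and their efficiencies tend to $\hat W/(y_hq)$. This gives the lower bound. The upper bound is Theorem 1. $\square$

For example, suppose that $H_{xx}\succeq cI$ and $\beta\ge c$ on $\Omega=\mathbb R^n$ for some $c>0$, and that the output window is the only state constraint. Then $H_x$ is onto and every state in $\mathbb X$ is regular. Under the rank condition, Theorem 2 applies whenever (4) is feasible. All such Hamiltonians therefore share one limiting power–efficiency curve.

For linear systems, the coupling condition is exactly what is needed.

**Proposition 1 (Necessity of direct coupling).** Let $H=\frac12x^\top Qx$ with $Q\succ0$, and let $R\succ0$. Let $B_1,B_2\in\mathbb R^n$ be linearly independent, and $\mathbb X=\{x:y_c\le y_1(x)\le y_h\}$. Then $\kappa>0$ and a best pair exists. For $p\le\eta_{\rm cc}y_h\bar u_1$,
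$$\sup_M\eta_{\rm p}^\star(M)=\eta_{\rm cc}\iff B_1^\top QB_2\ne0 .$$

*Proof.* On $\mathcal S$ we have $\bar e=(R-J)^{-1}B\bar u$, so $|\bar e|_R^2$ is a positive definite form in $\bar u$. Hence $\bar u_1\bar y_1/|\bar e|_R^2$ attains its maximum. This ratio equals $1$ at $\bar u=(1,0)$, so the maximum is $1/\kappa$. Scaling a maximizer gives a best pair.

If $B_1^\top QB_2\neq0$, Theorem 2 applies. Otherwise,
$$\dot y_1=(B_1^\top QB_1)\,u_1+B_1^\top Q(J-R)e.$$
Multiply by $y_1-\langle y_1\rangle$ and average over a feasible cycle. The left side vanishes. Since $R\succ0$, we obtain
$$\langle u_1y_1\rangle-\langle u_1\rangle\langle y_1\rangle\le CD,$$
with a constant $C\ge1/\kappa$ that depends only on the matrices. Applying (3) to the averages now gives
$$W=\langle u_1y_1\rangle-|\langle e\rangle|_R^2-D\le(1-\kappa)P+(\kappa C-1)D.$$
Adding $\kappa C-1$ times (5) eliminates $D$ and leaves $\eta_+\le\eta_{\rm cc}-(1-\theta)/C$, for every $M$. $\square$

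## 5. Asymptotic optimal efficiency and period

We now determine the price of a finite input bound.

**Assumption 3 (Lossy steady-state conversion).** We have $R\succ0$ and $0<\eta_{\rm dc}<1$. There is a best pair $(\bar e,\bar u)$ with $\bar e=H_x(\bar x)$ for a regular $\bar x$, and $p<\eta_{\rm cc}y_h\bar u_1$.

Throughout this section, Assumptions 2 and 3 hold. We use the coordinates of Section 4.1 at $\bar x$, where now $z_c=0$. Define
$$F(x)\doteq|e-\bar e|_R^2+\kappa\bar u_1(y_1-y_c),$$
$$L\doteq F+\kappa\theta(y_h-y_1)[u_1]_++(y_1-\kappa y_c)[-u_1]_+ .$$
Every term is nonnegative on $\mathbb X$.

**Lemma 2 (Loss identity).** Every cycle satisfies $\eta_{\rm cc}P-W=\langle L\rangle$.

*Proof.* The quadratic form $|e|_R^2-\kappa u_1y_1$ is nonnegative on $\mathcal S$ and vanishes at the best pair. Its derivative there in the direction $(\langle e\rangle,\langle u\rangle)\in\mathcal S$ is therefore zero:
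$$2\bar e^\top R\langle e\rangle=\kappa\bar u_1\langle y_1\rangle+\kappa y_c\langle u_1\rangle.$$
Together with $|\bar e|_R^2=\kappa\bar u_1y_c$, this gives $\langle|e|_R^2\rangle=\langle F\rangle+\kappa y_c\langle u_1\rangle$. Insert this into (2) and subtract $\kappa\theta P$. $\square$

The Hamiltonian enters the asymptotics through two constants,
$$\rho\doteq|Qv|_R^2,\qquad K\doteq\int_0^{z_h}F(\bar x+zB_2)\,dz .$$
Clearly $K>0$. If $v=0$, then $B_1$ is parallel to $B_2$, so $\bar u_1$ can be increased within $\mathcal S$ at fixed $\bar e$. This contradicts $\kappa>0$, and hence $\rho>0$. Put
$$\tau_M\doteq\Big(\frac{12K}{\rho\bar u_1^2M}\Big)^{1/3},\qquad\mu\doteq\frac{\rho\bar u_1^2\tau_M^2}{4}=\frac{3K}{M\tau_M}.$$

**Theorem 3 (Sharp asymptotics).** Let Assumptions 1–3 hold, and let
$$\Delta_M\doteq\frac{\mu}{y_h\bar u_1}=\frac1{y_h}\Big(\frac{9\rho K^2}{4\bar u_1}\Big)^{1/3}M^{-2/3}.$$
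As $M\to\infty$,
$$\eta_{\rm p}^\star(M)=\eta_{\rm cc}-(1+o(1))\Delta_M. \tag{10}$$
Moreover, for each fixed $s>0$,
$$\eta_{\rm p}(s\tau_M,M)=\eta_{\rm cc}-(\Phi(s)+o(1))\Delta_M,\qquad\Phi(s)\doteq\min_{k=1,2,\dots}\Big(\frac{s^2}{3k^2}+\frac{2k}{3s}\Big). \tag{11}$$

*Proof.* **Step 1: construction.** Use the cycles of Lemma 1 with $q=\bar u_1$. Then $u_1=0$ except in phase b), where $u_1>0$ and $y_1=y_h$. Hence $L=F$.

Outside the burst, (7)–(9) give $F=\rho\zeta^2+o(\tau^2)$, and $\langle\zeta^2\rangle=\bar u_1^2\tau^2/12$. Phases a) and c) each contribute $(K+o(1))/((1-\varepsilon)M)$ to $\int F\,dt$. The other phases contribute $o(1/M)$. Therefore
$$\langle L\rangle=\frac{\rho\bar u_1^2\tau^2}{12}+\frac{2K}{(1-\varepsilon)M\tau}+o(\mu).$$
We have $P\to y_h\bar u_1$ and $W\to\eta_{\rm cc}y_h\bar u_1>p$, so the cycles are feasible for large $M$. Take $\tau=s\tau_M/k$, repeat the cycle $k$ times, and let $\varepsilon\to0$ after $M\to\infty$. By Lemma 2, this proves "$\ge$" in (11). Since $\Phi(1)=1$, it also proves "$\ge$" in (10).

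**Step 2: reduction to a bound on $\langle L\rangle$.** Define the scalar coordinate $\sigma\doteq v^\top QRQw/\rho$. By the Cauchy–Schwarz inequality, $\rho\sigma^2\le|Qw|_R^2$. By (6) and $R\succ0$,
$$\dot\sigma=u_1-\bar u_1+r,\qquad r^2\le CF. \tag{12}$$
Here and below, $C$ is independent of $M$ and of the cycle.

For each $M$, choose a feasible cycle whose efficiency is within $\mu^2$ of the supremum in question. By Step 1 and Lemma 2, $\langle L\rangle\le C\mu P$. Averaging (12) gives $\langle u_1\rangle\le\bar u_1+C\langle L\rangle^{1/2}$, and $\kappa<1$ gives $[-u_1]_+\le CL$. Hence
$$P\le y_h\langle[u_1]_+\rangle\le y_h\bar u_1+C\big(\langle L\rangle^{1/2}+\langle L\rangle\big).$$
It follows that $P$ is bounded, and then that
$$\langle L\rangle=O(\mu),\qquad\langle|u_1|\rangle=O(1),\qquad P\le y_h\bar u_1+o(1). \tag{13}$$
Since $\eta_{\rm cc}-\eta_+=\langle L\rangle/P$, it remains to prove $\langle L\rangle\ge(1-o(1))\mu$ for arbitrary periods, and $\langle L\rangle\ge(\Phi(s)-o(1))\mu$ for the period $s\tau_M$.

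**Step 3: the cost of crossing the window.** Let $f(y)=F(X(0,y))$ and $b(y)=\beta(X(0,y))$, so that $K=\int_{y_c}^{y_h}f/b\,dy$. Fix $\varepsilon\in(0,1)$; constants may now depend on $\varepsilon$. Lemma 3 in the Appendix provides $\delta\in(0,\delta_0]$ such that
$$\rho\sigma^2+f(y_1)\le(1+\varepsilon)F,\qquad\beta\le(1+\varepsilon)b(y_1)\qquad\text{if }|w|\le\delta. \tag{14}$$

For small $\alpha>0$, choose a nonincreasing $C^1$ function $g$ with
$$g=1\text{ for }y\le y_c+\alpha,\qquad g=0\text{ for }y\ge y_h-\alpha,\qquad K|g'|\le(1+\varepsilon)f/b .$$
It is obtained by cutting off $f/b$ near both ends of the window, normalizing and integrating. The definition of $L$ and Lemma 3 give
$$|u_1|\le CL\ \text{ if }y_1\le y_h-\alpha,\qquad1\le CL\ \text{ if }y_1\ge y_c+\alpha\text{ or }|w|\ge\delta/2. \tag{15}$$
Combining (7), (14), (15) and $|u_2|\le M$, we obtain
$$\frac KM\,|g'(y_1)\dot y_1|\le(1+\varepsilon)^2f(y_1)+\frac CML\qquad\text{if }|w|\le\delta. \tag{16}$$

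**Step 4: arbitrary periods.** We construct a storage function. Let $\chi:N\to[0,1]$ be $C^1$, with $\chi=1$ for $|w|\le\delta/2$ and $\chi=0$ for $|w|\ge\delta$. Set
$$V\doteq\chi(w)\,g(y_1)\,\varphi(\sigma),\qquad\varphi(\sigma)\doteq-\frac1{\bar u_1}\int_0^\sigma[\mu-\rho t^2]_+\,dt.$$
The choice of $\mu$ gives
$$\max|\varphi|=\frac{2\mu}{3\bar u_1}\sqrt{\frac\mu\rho}=\frac{\mu\tau_M}{3}=\frac KM.$$

We estimate the three terms of $\dot V$. By (12) and (15), we have $1-\chi g\le CL$, $g|u_1|\le CL$ and $|r|/\bar u_1\le\varepsilon+CL$. Thus
$$\chi g\varphi'\dot\sigma=\chi g\,[\mu-\rho\sigma^2]_+\Big(1-\frac{u_1+r}{\bar u_1}\Big)\ge(1-\varepsilon)\mu-\chi\rho\sigma^2-C\mu L.$$
By (16),
$$|\chi\varphi g'\dot y_1|\le(1+\varepsilon)^2\chi f+CL/M.$$
Where $g\nabla\chi\ne0$, (6) and (15) give $|\dot w|\le C(1+|u_1|)\le CL$. Hence $|g\varphi\dot\chi|\le CL/M$. Adding these estimates and using (14),
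$$\dot V\ge(1-\varepsilon)\mu-\big((1+\varepsilon)^3+C\mu+C/M\big)L.$$
Over a cycle of any period, $\langle\dot V\rangle=0$. Letting $M\to\infty$ and then $\varepsilon\to0$ completes the proof of (10).

**Step 5: the period $T=s\tau_M$.** By (13), $\int L\,dt=O(1/M)=o(T)$. By (6) and (13), $w$ varies by $O(T)$ over the cycle. Since $\min_tF\to0$, Lemma 3 implies $\max_t|w|\to0$, and also $\min_ty_1\to y_c$. Thus (14) and (16) hold along the whole cycle for large $M$.

View time as a circle. Call a component of $\{t:y_1>y_c+\alpha\}$ a *peak* if $y_1$ reaches $y_h-\alpha$ on it, and let $k$ be the number of peaks. On each peak, $g(y_1)$ runs from $1$ to $0$ and back. Integrating (16) gives
$$(1+\varepsilon)^2\int f(y_1)\,dt\ge\frac{2kK}M-o(1/M). \tag{17}$$
In particular, $k$ is bounded. By (15), the peaks have total length $o(T)$.

Off the peaks, $y_1<y_h-\alpha$. There, (12), (13) and (15) give $\int(|u_1|+|r|)\,dt=o(T)$. So on each remaining arc, $\sigma$ is within $o(T)$ of an affine function with slope $-\bar u_1$. Periodicity of $\sigma$ excludes $k=0$. Let $T_1,\dots,T_k$ be the lengths of these arcs. Their sum is $T-o(T)$, and hence
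$$\int\sigma^2dt\ge\frac{\bar u_1^2}{12}\sum_jT_j^3-o(T^3)\ge\frac{\bar u_1^2T^3}{12k^2}-o(T^3).$$
Together with (14) and (17), this yields
$$(1+\varepsilon)^3\langle L\rangle\ge\frac{\rho\bar u_1^2T^2}{12k^2}+\frac{2kK}{MT}-o(\mu)\ge(\Phi(s)-o(1))\mu .$$
Letting $\varepsilon\to0$ after $M\to\infty$ proves (11). $\square$

The two terms in $\Phi$ represent competing losses. Rare bursts let the state drift away from $\bar x$, at a cost of order $\tau^2$. Frequent bursts spend more time crossing the window, at a cost of order $1/(M\tau)$. By the arithmetic–geometric mean inequality, $\Phi\ge1$, with equality exactly at the positive integers. Among the periods $s\tau_M$, the asymptotically optimal ones are therefore precisely the multiples of $\tau_M$.

## 6. Examples

### 6.1 A lossy gyrator with coupled storage

Let
$$J=\begin{bmatrix}0&-4\\4&0\end{bmatrix},\quad R=\begin{bmatrix}2&0\\0&1\end{bmatrix},\quad B=I_2,\quad H=\tfrac12x^\top\begin{bmatrix}1&m\\m&1\end{bmatrix}x,$$
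with $0\le m<1$ and the single state constraint $1\le y_1\le2$. On $\mathcal S$ we have $\bar u_1=2\bar e_1+4\bar e_2$, and so
$$|\bar e|_R^2-\tfrac12\bar u_1\bar y_1=(\bar e_1-\bar e_2)^2.$$
Hence $\eta_{\rm dc}=1/2$, with best pair $\bar e=(1,1)$, $\bar u=(6,-3)$. The Carnot efficiency of the window is also $1/2$, while $\eta_{\rm cc}=3/4$.

For $m=0$, this is the standard DC motor. Every cycle satisfies $\frac12\langle u_1y_1\rangle-W=\langle(e_1-e_2)^2\rangle$, so no cycle exceeds the efficiency $1/2$.

For $m>0$, Theorem 2 applies. At fixed $q$, the power $\hat W$ is largest for $\bar e=(1,\min\{2,(q-2)/4\})$. Optimizing over $q$ gives, for every $m\in(0,1)$,
$$\lim_{M\to\infty}\eta_{\rm p}^\star(M)=\begin{cases}3/4,&0<p\le9,\\ p/\big(36-8\sqrt{18-p}\big),&9\le p\le14,\\ p/(2p-8),&p\ge14.\end{cases}$$
At low power, an arbitrarily weak coupling thus raises the limit from $1/2$ to $3/4$.

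The size of the coupling affects how fast this limit is approached. For $m=1/2$, we find $v=(1,-2)$, $\rho=9/4$ and $K=\int_0^2\frac32(z^2+z)\,dz=7$. For $p<9$, Theorem 3 gives
$$\eta_{\rm p}^\star(M)=\frac34-\frac{3+o(1)}{16}\Big(\frac{28}M\Big)^{2/3},\qquad\tau_M=\frac13\Big(\frac{28}M\Big)^{1/3}.$$

### 6.2 The gas-piston system

The gas-piston model of Pan et al. (2026) has constant block-diagonal matrices and a scalar thermal port with temperatures in $[240,320]$. By Corollary 1, its bound $1/4$ persists when any number of internal states is added on either side and coupled arbitrarily through $H$. The matrices only need to stay constant and block diagonal, with the port temperature in the same window. This model has $\beta=0$, so Theorems 2 and 3 do not apply to it.

## 7. Conclusion

For constant structure matrices and a scalar injection port with a positive output window, cyclic operation reduces the relative loss of the best steady state by at most the Carnot factor $y_c/y_h$. Under direct coupling and the stated regularity conditions, short bursts around a steady state attain the static optimum as the input bound grows. Under Assumption 3, the Hamiltonian first affects the optimal efficiency at order $M^{-2/3}$, through the constants $\rho$ and $K$.

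We have not determined the convergence rate for $\eta_{\rm dc}=0$ or for large power demands, nor the general optimum in the absence of direct coupling.

## Appendix

**Lemma 3 (Estimates for $F$).** Under Assumptions 1–3, $F$ is bounded away from zero on $\mathbb X\cap\{|w|\ge\delta\}$ for each $\delta>0$. Moreover, for each $\varepsilon>0$, (14) holds for some $\delta\in(0,\delta_0]$.

*Proof.* For a unit vector $a$, the function $t\mapsto a^\top(H_x(\bar x+ta)-\bar e)$ is increasing. Near $t=0$, its derivative has a positive lower bound independent of $a$. So $|e-\bar e|$ is bounded away from zero outside each neighborhood of $\bar x$. Since $R\succ0$, the first claim follows.

The bound on $\beta$ in (14) follows from uniform continuity on $\mathcal Z$. For the other bound, put $\gamma=y_1-y_c$. By (7) and $Q,R\succ0$, for small $|w|$ we have
$$\rho\sigma^2\le|Qw|_R^2\le(1+\varepsilon)|e-\bar e|_R^2+C\gamma^2,\qquad f(y_1)\le\kappa\bar u_1\gamma+C\gamma^2 .$$
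Adding these proves the bound for $\gamma\le\gamma_0\doteq\varepsilon\kappa\bar u_1/(2C)$. For $\gamma\ge\gamma_0$, we have $F\ge\kappa\bar u_1\gamma_0>0$, while $\rho\sigma^2+f(y_1)-F\to0$ uniformly as $w\to0$. Decreasing $\delta$ completes the proof. $\square$
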